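\documentclass[11pt,oneside]{amsart}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tunif}{t_{\mathrm{unif}}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[The cost of estimating mixing times]{The cost of estimating mixing times with random walks from one vertex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{graph inference, mixing times, random walks with restarts, moment matching}

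\begin{abstract}
An algorithm is told the numbers $n$ and $m$ of vertices and edges of an unknown graph. It runs a lazy random walk from a vertex $x$, and may restart at $x$ whenever it wishes. It must estimate the $\ell_p$-mixing time $t$ from $x$, for some $1\le p<\infty$, with constant slack in the time and in the threshold. For $p=2$, Ben-Hamou, Oliveira and Peres did this in $O(t^{3/4}\sqrt m\log\log t)$ steps. We show that their bound is optimal up to logarithmic factors, and that no other exponent has a square-root cost. On $5$-regular graphs, for $\mathrm{polylog}\,n\le t\le n^2/\mathrm{polylog}\,n$ and up to polylogarithmic factors, one needs $t(n/\sqrt t)^{1-1/p}$ steps when $p\ge2$ is an integer, and $n\sqrt t$ steps for every other $p$. If the slack is a large enough constant, these bounds are attained on all graphs, with $m$ in place of $n$. In particular, the total variation mixing time from $x$ cannot be estimated in $n^{1-\eps}$ steps in this model, even on regular graphs with polylogarithmic uniform mixing time.
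\end{abstract}

\maketitle

\section{Introduction}

Can random walks tell that they have mixed before they have seen most of the graph? Ben-Hamou, Oliveira and Peres \cite{BOP}, addressing a question of Lugosi, showed that they can if mixing is measured in $\ell_2$. Their algorithm knows the number $m$ of edges and counts intersections of walks started at a vertex $x$. It estimates the $\ell_2$-mixing time $t$ from $x$ in $O(t^{3/4}\sqrt m\log\log t)$ steps.

The estimators of graph size in \cite{BOP} come with matching lower bounds, but the estimator of the mixing time does not. It also does not apply to total variation, the distance in which mixing is most often measured. We ask whether it can be made faster, and whether it has an analogue for other distances.

\subsection{What we do.}

We consider the $\ell_p$-mixing time $t$ from $x$ for $1\le p<\infty$, where $p=1$ is total variation. Algorithms may restart the walk at $x$ and stop adaptively, as in \cite[Section 6]{BOP}. They may be off by a constant factor, both in the time and in the threshold that defines mixing. Section~\ref{sec:def} gives the definitions. We show that, when this slack is large enough and $\mathrm{polylog}\,n\le t\le n^2/\mathrm{polylog}\,n$, the number of steps required on $5$-regular graphs with about $n$ vertices is, up to polylogarithmic factors,
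\begin{equation}\label{eq:main}
t\left(\frac n{\sqrt t}\right)^{\theta(p)},\qquad\text{where}\qquad
\theta(p)=\begin{cases}1-1/p&\text{if }p\in\{2,3,\dots\},\\ 1&\text{otherwise.}\end{cases}
\end{equation}

In Section~\ref{sec:random}, we compare mixing at a random time with mixing at a fixed time. Section~\ref{sec:upper} uses this to prove the upper bound in \eqref{eq:main} on all graphs, with $m$ in place of $n$ and an extra factor $\log\log t$. Section~\ref{sec:integer} proves the lower bound for integers $p\ge2$, up to a factor $(\log n)^{3/2}$. The case $p=2$ shows that neither exponent in $t^{3/4}\sqrt m$ can be improved.

Our main result, Proposition~\ref{prop:main} in Section~\ref{sec:main}, is the lower bound $n\sqrt t/\mathrm{polylog}\,n$ for total variation and for non-integer $p$. It holds for every nontrivial pair of constant thresholds. It still holds if the estimate may be off by a polylogarithmic factor and the uniform mixing time is promised to be at most $t\,\mathrm{polylog}\,n$. For comparison, all expected hitting times in a regular graph are $O(n\sqrt{\trel})$ \cite{OP}. So on our examples, estimating the total variation mixing time costs as much as covering the graph, up to logarithmic factors, while the $\ell_2$-mixing time can be estimated in about $t^{3/4}\sqrt n$ steps.

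\subsection{Background}

Before \cite{BOP}, Benjamini and Morris \cite{BM} estimated mixing times of regular graphs from collisions between the endpoints of walks. Das Sarma, Nanongkai, Pandurangan and Tetali \cite{DNPT} estimate the total variation mixing time from a vertex with about $\sqrt n$ walks, but one of their two thresholds is of order $1/(\sqrt n\log n)$. Our main result shows that it cannot be replaced by a constant. Batu et al.\ \cite{BFRSW} test mixing in a stronger model, where the chain can be run from any state. Our main lower bound does not extend to that model.

Lower bounds are known when one observes a single trajectory of a general Markov chain. See Hsu, Kontorovich and Szepesv\'ari \cite{HKS} for the spectral gap, and Judd and Esposito \cite{JE}, who also use moment matching, for the mixing time averaged over starting states. These parameters involve all starting states. We know of no earlier lower bound for the mixing time from one vertex of a graph of known size in the model of \cite{BOP}.

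The exponent $\theta(p)$ is familiar from independent sampling. Acharya, Orlitsky, Suresh and Tyagi \cite{AOST} showed that estimating the R\'enyi entropy of order $p>1$ on $k$ symbols takes order $k^{1-1/p}$ samples if $p$ is an integer, and nearly $k$ samples otherwise. Valiant and Valiant \cite{VV} showed that the total variation distance to uniformity takes order $k/\log k$ samples. Such lower bounds use pairs of distributions with matching moments, a method found in \cite{LNS,RRSS} which we also use. Formula~\eqref{eq:main} says that a graph can behave like an alphabet of $n/\sqrt t$ symbols, each sample costing $t$ steps.

The results on independent samples do not imply this. An algorithm sees the whole path leading to each sample, and can explore the graph around the endpoint. It can also use restarts to steer the walk towards places it has already seen (see \cite{JP} for the effect of restarts on hitting times). Most of our work goes into building a graph on which none of this helps.

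\section{Notation and definitions}\label{sec:def}

Let $G=(V,E)$ be a finite connected simple graph with $m\ge1$ edges, and fix $x\in V$. Let $P$ be the transition matrix of the lazy random walk, $\pi(u)=\deg(u)/2m$ its stationary distribution and $\trel$ its inverse spectral gap. Norms $\|\cdot\|_p$ are taken with respect to $\pi$. We write
\[
\Delta f(u)=\sum_{v\sim u}(f(u)-f(v)),\qquad \cE(f)=\sum_{\{u,v\}\in E}(f(u)-f(v))^2=\sum_uf(u)\Delta f(u),
\]
and $\Delta_W,\cE_W$ for the same objects on the subgraph induced by $W$. Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p$ and on the thresholds $a,b$ below.

\subsection*{Mixing times from a vertex}

Let $h_s=P^s(x,\cdot)/\pi(\cdot)$, so that $h_{s+1}=Ph_s$ by reversibility. Put
\[
d_p(s)=\|h_s-1\|_p,\qquad t_p(a)=\min\{s\ge0:\ d_p(s)\le a\}.
\]
The function $d_p$ is non-increasing. Since $d_1$ is twice the total variation distance, only thresholds below $2$ are meaningful for $p=1$. The uniform mixing time $\tunif$ is the first $s$ such that $|P^s(y,z)/\pi(z)-1|\le1/4$ for all $y,z$.

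\subsection*{Estimators and tests}

An algorithm is given $|V|$ and $m$, and starts at $X_0=x$. At each time it uses the past and its own randomness to choose between making a lazy step, jumping back to $x$, and stopping. Its running time is the number of moves. In the lower bounds it may see the labels of the visited vertices. Our upper bounds use only degrees and coincidences between visited vertices.

Fix $p$, thresholds $0<a\le b$ and an integer $A\ge1$. An \emph{$(a,b,A)$-estimator} returns a value $\hat t$ such that, with probability at least $3/4$,
\[
t_p(b)/A\le\hat t\le A\,t_p(a).
\]
Algorithm 2 of \cite{BOP} is a $(b/2,b,2)$-estimator for $p=2$ and $b<1$. An \emph{$(a,b,A)$-test at time $t$} accepts with probability at least $3/4$ if $d_p(t)\le a$, and rejects with probability at least $3/4$ if $d_p(At)>b$. Accepting when $\hat t\le At$ turns an $(a,b,A)$-estimator into an $(a,b,A^2)$-test. It is therefore enough to prove lower bounds for tests, which we do through the following standard lemma.

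\begin{lemma}\label{lem:priors}
Let $G_0,G_1$ be random $5$-regular graphs on the same vertex set. Suppose that $d_p(t)\le a$ in $G_0$ and $d_p(At)>b$ in $G_1$, each with probability at least $19/20$. Suppose also that, for every deterministic restart rule, the laws of $(X_0,\dots,X_T)$ on $G_0$ and on $G_1$ are within $1/20$ in total variation. Then every $(a,b,A)$-test at time $t$ which is correct on all possible values of $G_0$ and $G_1$ has expected running time at least $T/3$ on some value of $G_0$ with $d_p(t)\le a$.
\end{lemma}

\begin{proof}
The test accepts within $T$ moves with probability at most $\frac14+\frac1{20}$ on $G_1$, hence at most $\frac14+\frac2{20}$ on $G_0$. With probability at least $\frac34-\frac1{20}$, the graph $G_0$ satisfies $d_p(t)\le a$ and the test accepts. So with probability at least $1/3$ it satisfies $d_p(t)\le a$ and the test makes more than $T$ moves.
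\end{proof}

\subsection*{Regular graphs}

A \emph{pad} is the graph obtained from $K_7$ by deleting the edges $12$, $13$, $45$ and $67$. Its vertex $1$ has degree $4$ and the others have degree $5$. Take a connected graph of maximum degree at most $5$, called the \emph{skeleton}. We make it $5$-regular by joining each vertex $u$ to vertex $1$ of each of $5-\deg(u)$ new pads. Then $\pi$ is uniform and $P=I-\Delta/10$.

Any part of the skeleton is understood to include its pads, which changes its size by a bounded factor. A function defined on the skeleton is extended to each pad by its value at the point of attachment. Such a function satisfies $\Delta f=0$ on the pads.

\section{Mixing at a random time}\label{sec:random}

Both our algorithms and our main example give information on the walk at a random time. The next proposition converts it to a fixed time. For worst-case total variation mixing, comparisons of this kind appear in \cite{PS}.

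\begin{proposition}\label{prop:random}
For all $1\le p<\infty$ and $a>0$, there exist $\eta=\eta(p,a)\in(0,1/2)$ and $C$ such that the following holds on every graph. If $S$ is a random time independent of the walk and $\|(\EE h_S-1)_+\|_p\le\eta$, then $t_p(a)\le C(1+\EE S)$.
\end{proposition}

The proof uses Starr's maximal inequality, whose application to mixing times is due to \cite{BHP}.

\begin{lemma}[\cite{Starr}; see {\cite[Theorem 2.3]{BHP}}]\label{lem:starr}
For $1<q<\infty$ and every function $f$, we have $\|\sup_{s\ge0}|P^{2s}f|\|_q\le\frac q{q-1}\|f\|_q$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
Let $\tau=\lceil(1+\EE S)/\eta\rceil$, $\mu_s=\PP(S=s\mid S\le\tau)$ and $g=\sum_s\mu_sh_s$. By Markov's inequality $g\le\EE h_S/(1-\eta)$, so $\|(g-1)_+\|_p\le4\eta$. The function $(g-1)_-$ is at most $1$ and has the same mean as $(g-1)_+$. Hence $\|g-1\|_p\le4\eta+(4\eta)^{1/p}$.

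Put $w_s=\mu_sh_s/g$, with $w_s=\mu_s$ where $g=0$. These functions are non-negative and sum to $1$. For $T\ge2\tau$, consider the following operator and its adjoint:
\[
\cK f=\sum_{s\le\tau}P^{T-s}(w_sf),\qquad \cK^*f=\sum_{s\le\tau}w_sP^{T-s}f.
\]
We have $\cK g=h_T$ and $|\cK^*f|\le\sup_s|P^sf|$. By Lemma~\ref{lem:starr}, applied to $f$ and $Pf$, and by duality, $\cK$ has norm at most $2q$ on $\ell_q(\pi)$ for all $1\le q<\infty$. Moreover,
\[
|\cK^*f-P^Tf|\le\sum_{i=T-\tau}^{T-1}|P^if-P^{i+1}f|.
\]
The spectrum of $P$ lies in $[0,1]$, so $P^i-P^{i+1}$ has norm at most $1/i$ on $\ell_2(\pi)$. Thus $f_0=\cK1-1$ satisfies $\|f_0\|_2\le2\tau/T$, as well as $\|f_0\|_{2p}\le4p+1$. By Cauchy--Schwarz, $\|f_0\|_p^p\le\|f_0\|_2\|f_0\|_{2p}^{p-1}$. Since $h_T-1=\cK(g-1)+f_0$, we get
\[
d_p(T)\le2p\bigl(4\eta+(4\eta)^{1/p}\bigr)+(4p+1)(2\tau/T)^{1/p}.
\]
This is at most $a$ if $\eta$ is small and $T/\tau$ is large.
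\end{proof}

\section{Algorithms for the \texorpdfstring{$\ell_p$}{lp}-mixing time}\label{sec:upper}

For integer $p\ge2$ we count $p$-fold intersections of walks, extending the pairwise counts of \cite{BOP}. For the other exponents we use the empirical occupation measure.

\begin{proposition}\label{prop:upper}
For all $1\le p<\infty$ and $b>0$, there exist $a\in(0,b]$ and $A$ such that the following hold on all graphs.
\begin{enumerate}
\item For each $t\ge1$, there is an $(a,b,A)$-test at time $t$ with running time $O\bigl(t(1+m/\sqrt t)^{\theta(p)}\bigr)$.
\item There is an $(a,b,A)$-estimator with expected running time $O\bigl(t(1+m/\sqrt t)^{\theta(p)}\log\log(t+2)\bigr)$, where $t=t_p(a)$.
\end{enumerate}
\end{proposition}

We first bound the moments of the occupation measure. For a walk $X$ started at $x$, define
\[
Y(u)=\frac1{t\pi(u)}\sum_{s=t}^{2t-1}\ind_{\{X_s=u\}},\qquad \bar h=\EE Y,\qquad \Gamma(u,v)=\frac1{t\pi(v)}\sum_{s<t}P^s(u,v).
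\]
The kernel $\Gamma$ is symmetric, and $\sum_v\pi(v)\Gamma(u,v)=1$.

\begin{lemma}\label{lem:occupation}
Let $\kappa=C_0(1+m/\sqrt t)$, for a suitable absolute constant $C_0$. Then $\Gamma\le\kappa$, and for all $u,v\in V$ and real $q\ge1$,
\[
\EE\,Y(u)Y(v)\le(\bar h(u)+\bar h(v))\Gamma(u,v),\qquad \EE\,Y(u)^q\le\lceil q\rceil!\,\kappa^{q-1}\bar h(u).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:occupation}]
The bound on $\Gamma$ is a known Green's function estimate (see \cite{OP}), and we include a proof. The function $f=\sum_{s<t}P^s(\cdot,v)/\deg(v)$ is maximal at $v$. It satisfies $\sum_u\deg(u)f(u)=t$ and $\cE(f)\le2f(v)$. Let $\ell=\min\{\lceil\sqrt t\rceil,m\}$. The ball of radius $\ell$ around $v$ has total degree at least $\ell$, so it contains a vertex where $f\le t/\ell$. Cauchy--Schwarz along a shortest path gives $f(v)\le t/\ell+\sqrt{2\ell f(v)}$. Hence $f(v)\le2t/\ell+2\ell$, and $\Gamma(u,v)\le2mf(v)/t\le\kappa$.

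The moment bounds follow by ordering the visit times and applying the Markov property. For non-integer $q$, interpolate between consecutive integers by H\"older's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
$(1)$ Let $\eta=\eta(p,b)$. By Proposition~\ref{prop:random}, there is $A\ge2$ such that $d_p(At)>b$ implies $\|(\bar h-1)_+\|_p>\eta$. On the other hand, $d_p(t)\le a$ implies $\|\bar h-1\|_p\le a$. Let $\hat h$ be the average of $K$ independent copies of $Y$. It can be computed in $2Kt$ moves.

Suppose that $p\ge2$ is an integer. Take independent copies $\hat h_1,\dots,\hat h_p$ of $\hat h$ and let
\[
W=\sum_u\pi(u)\hat h_1(u)\cdots\hat h_p(u),\qquad\text{so that}\qquad\EE W=\|\bar h\|_p^p\ge1.
\]
The quantity $(\EE W^2)^{1/p}$ is the $\ell_p(\pi\otimes\pi)$-norm of the function
\[
(u,v)\mapsto\EE\,\hat h(u)\hat h(v)\le\bar h(u)\bar h(v)+K^{-1}(\bar h(u)+\bar h(v))\Gamma(u,v).
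\]
Since $\|\Gamma(u,\cdot)\|_p\le\kappa^{1-1/p}$, Minkowski's inequality gives
\[
\EE W^2\le(\EE W)^2\bigl(1+2\kappa^{1-1/p}/K\bigr)^p.
\]
With $K=O(\kappa^{1-1/p})$, the statistic $W$ therefore has any prescribed constant relative accuracy with probability $3/4$. If $d_p(t)\le a$, then $\EE W\le(1+a)^p\le1+\eta^p/4$ for $a$ small. If $d_p(At)>b$, then $\EE W>1+\eta^p$, because $z^p\ge1+p(z-1)+(z-1)_+^p$ for $z\ge0$. We accept when $W\le1+\eta^p/2$.

Now let $p$ be arbitrary. For $p>2$, Rosenthal's inequality \cite{Ros} states that independent centered variables $Z_i$ satisfy $\EE|\sum Z_i|^p\lesssim(\sum\EE Z_i^2)^{p/2}+\sum\EE|Z_i|^p$. For $p\le2$ the first term suffices, by Jensen's inequality. Thus
\[
\EE|\hat h(u)-\bar h(u)|^p\lesssim(\kappa\bar h(u)/K)^{p/2}+\ind_{\{p>2\}}(\kappa/K)^{p-1}\bar h(u).
\]
For $K\ge\kappa$ this gives $\EE\|\hat h-\bar h\|_p^p\lesssim(\kappa/K)^{p/2}\|\bar h\|_p^p$. So with $K=O(\kappa)$, we have $\|\hat h-\bar h\|_p\le\frac\eta8(1+\|\bar h-1\|_p)$ with probability $3/4$. Take $a\le\eta/4$ and accept when $\|\hat h-1\|_p\le\eta/2$. This norm can be computed, since the $\pi$-measure of the unvisited vertices is known.

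$(2)$ We use the doubling scheme of \cite{BOP}. At stage $q=0,1,\dots$, run the test at time $2^q$ independently $\lceil8\log(32(q+1)^2)\rceil$ times. If a majority accept, stop and return $2^q$. By Hoeffding's inequality, stage $q$ errs with probability at most $1/(32(q+1)^2)$. Let $q^\star$ be the first $q$ with $2^q\ge t_p(a)$, and note that $t_p(a)\ge1$ for $a<1$. With probability at least $3/4$ no stage errs, and then $t_p(b)/A\le\hat t\le2^{q^\star}\le2t_p(a)$.

Our bound on the cost of a stage is multiplied by a factor between $\sqrt2$ and $4$ from one stage to the next. Stage $q>q^\star$ is reached with probability at most $32^{q^\star-q}$. So the expected total cost is at most a constant times the bound for stage $q^\star$.
\end{proof}

\section{Lower bounds for integer exponents}\label{sec:integer}

From now on, $n$ is a target size, and the graphs we construct have $|V|\asymp n$.

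\begin{proposition}\label{prop:integer}
Let $2\le p<\infty$, $0<a\le b$ and $A\ge1$. There is $C=C(p,a,b,A)$ such that the following holds for all integers $n\ge C$ and $(\log n)^4\le t\le n^2/(\log n)^4$. For every $(a,b,A)$-test at time $t$ which is correct on $5$-regular graphs, there is a $5$-regular graph with $n\le|V|\le Cn$ and $d_p(t)\le a$ on which its expected running time is at least
\[
\frac{t\,(n/\sqrt t)^{1-1/p}}{C(\log n)^{3/2}}.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:integer}]
In this proof, constants may also depend on $A$. For a large constant $C_1$ and a small constant $c_1$, chosen in this order, let $L=\lfloor\sqrt{t/(C_1\log n)}\rfloor$, and let $J$ be the largest power of $2$ with
\[
J\le c_1(n/\sqrt t)^{1-1/p}(\log n)^{-1/2}.
\]
Then $J\to\infty$, $L/\log n\to\infty$ and $JL=o(n)$.

The skeleton of $G_0$ starts with a complete binary tree rooted at $x$, with $J$ leaves. A path of length $L$ leads from the $i$-th leaf to a vertex $z_i$. This vertex is the root of a copy $B_i$ of the smallest complete binary tree with at least $n/J$ vertices. The skeleton of $G^{(i)}$ is obtained by replacing the edges of $B_i$ with a path through the same vertices, starting at $z_i$. This does not change the number of pads in $B_i$. We may therefore take $G_0$ and $G^{(i)}$ to have the same vertex set and to agree outside $B_i$. Let $G_1=G^{(i)}$ with $i$ uniform.

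\emph{The walk on $G_0$ mixes by time $t$.} Let $q\le2L$ be the depth of the skeleton, and $w_0\le\dots\le w_q$ the sizes of its levels. Let $f$ be invariant under the automorphisms fixing $x$, with value $f_j$ on level $j$. Then
\[
w_j(f_j-f_q)^2\le q\sum_{l>j}w_l(f_l-f_{l-1})^2\le q\,\cE(f).
\]
Summing over $j$ and adding the pads gives $\sum_u(f(u)-f_q)^2\lesssim L^2\cE(f)$, with an absolute constant. The invariant functions are preserved by $P$ and include $h_0$. So $\|h_t-1\|_\infty\le|V|\e^{-ct/L^2}=o(1)$ if $C_1$ is large.

\emph{The walk on $G^{(i)}$ is not mixed at time $At$.} The sets $B_1,\dots,B_J$ have total $\pi$-measure $1-o(1)$. By the previous step, the walk on $G_0$ hits $\{z_1,\dots,z_J\}$ by time $t$ with probability at least $1/2$. Until then it has the same law as on $G^{(i)}$. By symmetry, the walk on $G^{(i)}$ hits $z_i$ by time $t$ with probability at least $1/(2J)$.

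Let $\ell=\sqrt{At}$. The branch below the $i$-th leaf is now a path, longer than $4\ell$. At distance $d$ along it, put $f=\sin(d/\ell)$, up to the first positive zero of the sine. Put $f=0$ elsewhere. Then $\Delta f\le f/\ell^2$, so $P^sf\ge\frac9{10}f$ for $s\le At$. The support of $f$ has $O(\ell)$ vertices. By the strong Markov property and H\"older's inequality,
\[
\frac L{J\ell}\lesssim\EE f(X_{At})\lesssim(1+d_p(At))(\ell/n)^{1-1/p}.
\]
Hence $d_p(At)>b$ if $c_1$ is small.

\emph{The graphs are hard to distinguish.} Let $\chi$ be the skeleton distance to the top tree, truncated at $L$. We have $P\chi^2-\chi^2\le1/5$, and a restart sends $\chi$ to $0$. Summing the increments of $\chi^2$ during upcrossings shows that, in $T$ moves, the expected number of upcrossings of $\chi$ from $0$ to $L$ is at most $T/(5L^2)$. Each newly visited $z_j$ requires such an upcrossing. The processes on $G_0$ and $G^{(i)}$ can be coupled until they hit $z_i$, so the total variation distance is at most $T/(5JL^2)$. Apply Lemma~\ref{lem:priors} with $T=JL^2/4$.
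\end{proof}

\section{Lower bounds for total variation and non-integer exponents}\label{sec:main}

\begin{proposition}\label{prop:main}
Let $p\in[1,\infty)\setminus\{2,3,\dots\}$ and $0<a\le b$, with $b<2$ if $p=1$. There is $C=C(p,a,b)$ such that the following holds for all integers $n\ge C$, $A\ge1$ and $t$ with
\[
(A\log n)^C\le t\le\frac{n^2}{(A\log n)^C}.
\]
Consider an $(a,b,A)$-test at time $t$ which is correct on $5$-regular graphs with $\tunif\le t(A\log n)^C$. There is such a graph, with $n\le|V|\le Cn$ and $d_p(t)\le a$, on which the expected running time of the test is at least
\[
\frac{n\sqrt t}{(A\log n)^C}.
\]
\end{proposition}

Almost all of our graph will consist of $k$ identical blocks. Each block has many long wires, and a switch in the middle of each wire connects it to one of two hubs. The walk enters through the first hub, so the mass that a block initially receives is proportional to the number of its switches that point there. We choose two laws for the switches which lead to very different mixing times, but which agree on any set containing at most $O(\log n)$ switches per block. The second hub ensures that every block is equally easy to leave, and we show that a walk which has left a block rarely comes back. As a result, no algorithm sees enough switches of any one block.

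\subsection{Matching moments}

We need a version of moment matching in which the two thresholds are arbitrarily far apart and the range is polynomial in the number of moments.

\begin{lemma}\label{lem:moments}
Let $p$ be as in Proposition~\ref{prop:main} and let $\delta,b'>0$, with $b'<2$ if $p=1$. There is $C=C(p,\delta,b')$ such that, for every $r\ge1$, there are random variables $\xi_0,\xi_1$ with values in $[0,Cr^C]$, with mean $1$ and the same first $r$ moments, satisfying
\[
\|\xi_0-1\|_p<\delta\qquad\text{and}\qquad\|\xi_1-1\|_p>b'.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Let $F$ be a polynomial of degree $d\ge2$ with simple real roots. By Lagrange interpolation, the signed measure with mass $1/F'(z)$ at each root $z$ annihilates polynomials of degree at most $d-2$. Normalizing its negative and positive parts gives two random variables $\zeta_0$ and $\zeta_1$ with the same first $d-2$ moments. We look for $F$ with non-negative roots and for $\eps\in(0,1]$ such that
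\begin{equation}\label{eq:three}
\eps\,\EE\zeta_0<1,\qquad\eps\|\zeta_0-\EE\zeta_0\|_p<\delta,\qquad\eps\|\zeta_1-\EE\zeta_0\|_p>b'.
\end{equation}
We then take $\xi_i=1+\eps(\zeta_i-\EE\zeta_0)$.

Let $j=\lfloor p\rfloor$ and $Q\ge2j$. Consider first $F_0(z)=z(z-1)\cdots(z-j)(z-Q)$, with signed measure $w_0$. If $p=1$, then $\zeta_0=1$, while $\zeta_1$ equals $Q$ with probability $1/Q$ and $0$ otherwise. So \eqref{eq:three} holds with $\eps=1-1/Q$ and $Q$ large. Otherwise $p>j$. We have $w_0(Q)\ge Q^{-j-1}$, and $|w_0|\le2/Q$ at the other roots. Thus $0\le\zeta_0\le j$ and $\EE\zeta_1^p\ge Q^{p-j}/(2j+2)$. So \eqref{eq:three} holds with $\eps=\min\{\delta,1\}/(2j)$ and $Q$ large.

Fix these values of $\eps$ and $Q$. For $y\ge2Q$, let
\[
F(z)=F_0(z)\prod_{i=1}^r\Bigl(1-\frac z{yi^2}\Bigr),
\]
with signed measure $w$. At the roots of $F_0$ we have $w=w_0(1+O(Q/y))$, uniformly in $r$. For $1\le i\le r$,
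\[
\prod_{l\le r,\ l\ne i}\Bigl|1-\frac{i^2}{l^2}\Bigr|=\frac{(r-i)!\,(r+i)!}{2\,(r!)^2}\ge\frac12,
\]
so $|F'(z)|\ge2^{-j-3}z^{j+1}$ at $z=yi^2$. The new roots therefore contribute at most $2^{j+3}ry^{p-j-1}$ to $\sum_zz^p|w(z)|$. Take $y=y_0r^{1/(j+1-p)}$. As $y_0\to\infty$, we get $\sum_z(1+z^p)|w(z)-w_0(z)|\to0$, uniformly in $r$. Hence \eqref{eq:three} persists for some $y_0$ independent of $r$. Now at least $r$ moments agree, and all roots are at most $yr^2$.
\end{proof}

\subsection{A graph with switches}

Let $\eta=\eta(p,a)$ be given by Proposition~\ref{prop:random}. Fix $b'>b$, with $b'<2$ if $p=1$. Apply Lemma~\ref{lem:moments} with $\delta=\eta/2$ and $r=\lceil5\log n\rceil$, and let $R\ge1$ be the resulting polylogarithmic bound on $\xi_0$ and $\xi_1$. Let $\Lambda$ be the smallest power of $2$ with $\Lambda\ge(AR^p\log n)^2$, and put
\[
M=\Lambda^2,\qquad D=\Lambda^{3\lceil p\rceil+3},\qquad L=\Bigl\lfloor\sqrt{t\Lambda^{3/2}/D}\Bigr\rfloor.
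\]
Note that $\Lambda^6\le D\le(A\log n)^{O(1)}$. The skeleton has the following parts.

\begin{enumerate}
\item \emph{Blocks.} There are $k$ identical blocks $B_1,\dots,B_k$. Each is a complete binary tree with between $DML$ and $2DML$ leaves, $M$ of which are called \emph{ports}. Let $|B|\asymp DML$ be the size of a block with its pads. We take $k$ to be the smallest power of $4$ with $k|B|\ge n$.
\item \emph{Hubs.} There are two hubs $H$ and $H'$. Each is a complete $4$-ary tree with $kM$ leaves, called \emph{terminals}, together with a $3$-regular graph on the terminals whose spectral gap is at least an absolute constant (see \cite{Fri}). The terminals of each hub are indexed by the pairs $e=(i,j)$ with $i\le k$ and $j\le M$.
\item \emph{Stem.} A path of length $L$ joins $x$ to the root $o$ of $H$. It serves to make restarts expensive.
\item \emph{Switches.} For each $e=(i,j)$, three paths of length $L$, called \emph{arms}, start from terminal $e$ of $H$, terminal $e$ of $H'$ and port $j$ of $B_i$. They end at $\alpha_e$, $\alpha'_e$ and $\beta_e$ respectively. These three vertices and a new vertex $\gamma_e$ form the switch $e$, which we call a switch of $B_i$. It has a state $\omega_e\in\{0,1\}$. If $\omega_e=1$, add the edges $\alpha_e\beta_e$ and $\alpha'_e\gamma_e$. If $\omega_e=0$, add the edges $\alpha'_e\beta_e$ and $\alpha_e\gamma_e$.
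\end{enumerate}

We always take $\omega_{(i,1)}=1$ and $\omega_{(i,2)}=0$, so the skeleton is connected. Its degrees do not depend on $\omega$. Adding pads therefore gives $5$-regular graphs $G_\omega$ on a common vertex set. Each terminal is the start of a \emph{wire}, which either reaches a port after $2L+1$ edges or comes to a dead end after $L+1$ edges. The union $\cB$ of the blocks satisfies
\[
\pi(V\setminus\cB)\lesssim1/D.
\]
If $C$ is large, the assumption on $t$ ensures that
\begin{equation}\label{eq:large}
\min\{k,L\}\ge D^3,
\end{equation}
and then $n\le|V|\lesssim n$. All terms $o(1)$ below tend to $0$ as $n\to\infty$, uniformly in $A$ and $t$.

We record two inequalities for a hub. Every internal vertex $u$ has four children $w$, and $f(u)^2\le2f(w)^2+2(f(u)-f(w))^2$. Summing over the edges of the tree gives
\begin{equation}\label{eq:hardy}
\sum_{u\text{ internal}}f(u)^2\le\sum_{u\text{ terminal}}f(u)^2+\cE_H(f).
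\end{equation}
Let $\bar f$ be the mean of $f$ over the terminals of $H$. Applying \eqref{eq:hardy} to $f-\bar f$ and using the expander, we get
\begin{equation}\label{eq:poincare}
\sum_{u\in H}(f(u)-\bar f)^2\lesssim\cE_H(f).
\end{equation}
The same holds for $H'$.

\subsection{The mixing time from \texorpdfstring{$x$}{x}}

Put $u_i=\frac RM\sum_j\omega_{(i,j)}\in[0,R]$. We show that, on two well separated time scales, the walk has density about $u_i$ on $B_i$. For $\sigma\in\{\Lambda,\Lambda^2\}$, let
\[
\lambda=\frac{\sigma M}{(2L+1)|B|}\asymp\frac\sigma{DL^2},\qquad\rho=\frac\lambda{10+\lambda}.
\]
Let $S$ be independent of the walk, with $\PP(S=s)=\rho(1-\rho)^s$ for $s\ge0$. Put $t_0=\Lambda L^2$, $g=\EE h_S$ and $g^*=P^{t_0}g=\EE h_{t_0+S}$.

\begin{lemma}\label{lem:density}
Suppose that $\frac1k\sum_iu_i=1+o(1)$. Then, uniformly in $i$ and in $y\in B_i$,
\[
g(y)=(1+o(1))u_i+o(1).
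\]
Moreover, $g^*\le(1+o(1))g$ and $g^*\lesssim\Lambda^3$ on all of $V$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
We have $g=\rho h_0+(1-\rho)Pg$, that is,
\begin{equation}\label{eq:resolvent}
\Delta g+\lambda g=\lambda h_0.
\end{equation}
Since $g>0$, it has no local maximum other than $x$. Let $v$ be the maximum of $g$ on the terminals of $H$, and $v'$ its maximum on $\cB$. Let $\cF$ consist of the stem and the internal vertices of $H$. By the maximum principle, $g\le v$ outside $\cF$. Likewise $g\le v'$ on $H'$, since $\cB$ separates $H'$ from $x$.

\emph{Wires.} Call $g(y)-g(z)$ the current along an oriented edge $(y,z)$. By \eqref{eq:resolvent}, the net current entering a set $W\not\ni x$ is $\lambda\sum_Wg$. So the currents along two edges of the same wire differ by $O(\lambda Lv)$. On a dead-end wire, all currents are $O(\lambda Lv)$. On a wire from a terminal $y$ to a port $z$, they all equal
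\begin{equation}\label{eq:wire}
\frac{g(y)-g(z)}{2L+1}+O(\lambda Lv).
\end{equation}
Since $\lambda L^2\lesssim\Lambda^{-4}$, every current along a wire is $O(v/L)$.

\emph{The hub $H$.} On $H$ we have $(\Delta_H+\lambda)g=c_0\ind_{\{o\}}-\varphi$. Here $c_0$ is the current arriving from the stem, and $\varphi=O(v/L)$ is the current leaving each terminal along its wire. Let $\Pi$ be the operator that averages over each level of $H$. The operator $\Delta_H$ is symmetric and preserves the functions that are constant on levels, so it commutes with $\Pi$. Hence
\[
g-\Pi g=\int_0^\infty\e^{-\lambda s}\e^{-s\Delta_H}(\Pi\varphi-\varphi)\,ds.
\]
On functions with zero sum, the Markov operator $\e^{-s\Delta_H}$ has $\ell_\infty$-norm at most $\min\{1,\sqrt{|H|}\e^{-cs}\}$, by \eqref{eq:poincare}. Thus $|g-\Pi g|\lesssim v\log n/L$, and
\begin{equation}\label{eq:hub}
g=v+O(v\log n/L)\quad\text{on the terminals of }H.
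\end{equation}

\emph{Blocks.} The function $\Delta_{B_i}g$ equals the current entering at the ports minus $\lambda g$. The entering currents are $O(v/L)$ each and sum to $\lambda\sum_{B_i}g$. So $\sum_{B_i}|\Delta_{B_i}g|\lesssim Mv/L$. This also bounds the current along any edge $(y,z)$ of $B_i$ with $g(y)>g(z)$, as one sees by summing $\Delta_{B_i}g$ over $\{w\in B_i:g(w)\ge g(y)\}$. Since $B_i$ has diameter $O(\log n)$, the oscillation of $g$ on $B_i$ is $O(Mv\log n/L)$.

Now equate $\lambda\sum_{B_i}g$ with the sum of the $M$ currents \eqref{eq:wire}, and multiply by $(2L+1)/M$. A fraction $u_i/R$ of these wires come from $H$, where \eqref{eq:hub} applies. At the ports and on $H'$ we have $0\le g\le v'$. So for $y\in B_i$,
\[
\sigma g(y)=\frac{u_i}Rv+O(v')+O\Bigl(v\frac{\sigma M\log n}L+v\lambda L^2\Bigr)=\frac{u_i}Rv+O(v'+v\Lambda^{-4}).
\]
As $v'\le v$, this first gives $v'\lesssim v/\sigma\le v/\Lambda$. Substituting back and using $R/\Lambda=o(1)$, we obtain
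\begin{equation}\label{eq:block}
g(y)=\frac v{\sigma R}\,(u_i+o(1)).
\end{equation}

\emph{Normalization.} By \eqref{eq:block}, $\sum_{\cB}\pi g=(1+o(1))v/(\sigma R)$. This sum is at most $1$, so $v\le(1+o(1))\sigma R\lesssim\Lambda^3$. Next, $(1-\rho)Pg\le g$ and $\rho t_0=o(1)$, so $g^*\le(1+o(1))g$.

Every $f$ supported in $\cF$ satisfies $\sum f^2\lesssim L^2\cE(f)$, by \eqref{eq:hardy} and Cauchy--Schwarz along the stem. So the exit time $\tau$ from $\cF$ satisfies $\PP_y(\tau>t_0)\le\sqrt{|V|}\e^{-c\Lambda}$ for all $y$. Apply optional stopping at $\tau\wedge t_0$ to the supermartingale $(1-\rho)^sg(X_s)$. Since $g\le|V|$ and $\Lambda\ge(\log n)^2$, we get
\[
(1-\rho)^{t_0}g^*(y)\le v+|V|\,\PP_y(\tau>t_0)\le v+o(1).
\]
Thus $g^*\lesssim\Lambda^3$. Finally,
\[
1=\sum_V\pi g^*\le(1+o(1))\frac v{\sigma R}+O(\Lambda^3/D).
\]
So $v/(\sigma R)=1+o(1)$, and \eqref{eq:block} completes the proof.
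\end{proof}

We now define the two random graphs. For $\iota\in\{0,1\}$, let $U_1,\dots,U_k$ be independent copies of $\xi_\iota$. Given these, let the states $\omega_{(i,j)}$ with $j\ge3$ be independent Bernoulli variables of parameter $U_i/R$. Let $G_\iota$ be the resulting graph $G_\omega$.

\begin{lemma}\label{lem:separation}
With probability $1-o(1)$, we have $d_p(t)\le a$ in $G_0$ and $d_p(At)>b$ in $G_1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:separation}]
We have $M/R^2\ge(\log n)^4$ and $R^{2p}/k=o(1)$. By the inequalities of Hoeffding and Chebyshev, with probability $1-o(1)$,
\[
\max_i|u_i-U_i|=o(1),\qquad\frac1k\sum_iU_i=1+o(1),\qquad\frac1k\sum_i|U_i-1|^p=\|\xi_\iota-1\|_p^p+o(1).
\]
On this event Lemma~\ref{lem:density} applies, and gives for both values of $\sigma$
\begin{equation}\label{eq:norm}
\|(g-1)\ind_\cB\|_p=(1+o(1))\|\xi_\iota-1\|_p+o(1).
\end{equation}

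For $G_0$, take $\sigma=\Lambda^2$. By \eqref{eq:norm} and the two bounds on $g^*$,
\[
\|(g^*-1)_+\|_p\le\eta/2+o(1)+O(\Lambda^3D^{-1/p})\le\eta.
\]
Proposition~\ref{prop:random} then gives $t_p(a)\lesssim t_0+1/\lambda\lesssim DL^2/\Lambda^2\le t\Lambda^{-1/2}$. So $d_p(t)\le a$ for large $n$.

For $G_1$, take $\sigma=\Lambda$. Write $g=g_1+g_2$, where $g_1=\EE[h_S\ind_{\{S<At\}}]$. The mean of $g_1$ under $\pi$ is
\[
\PP(S<At)\le\rho At\lesssim A\Lambda^{-1/2}\le\frac1{R^p\log n}.
\]
On $\cB$ we have $g_1\le g\le2R$, so $\|g_1\ind_\cB\|_p=o(1)$. Since $d_p$ is non-increasing, $\|g_2-1\|_p\le d_p(At)+\PP(S<At)$. With \eqref{eq:norm}, this gives $d_p(At)\ge b'-o(1)>b$.
\end{proof}

\subsection{Returns to a block}

In this subsection $\omega$ is arbitrary. Let $Z_i$ be the set of the $2M$ terminals, in either hub, with an index of the form $(i,j)$. Let $C_i$ be the union of $B_i$ and the wires starting from $Z_i$, terminals included. The sets $C_i$ are disjoint and have size $O(|B|)$. Put
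\[
t_1=D^2L^2,\qquad T=kL^2/D^3.
\]

\begin{lemma}\label{lem:unif}
For large $n$, we have $\tunif\le t_1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:unif}]
Let $f$ have mean $0$ on the terminals of $H$, and let $\mu$ be its mean on the terminals of $H'$. Since $\omega_{(i,1)}=1$ and $\omega_{(i,2)}=0$, the set $C_i$ contains a path of length $O(L)$ from a terminal $y_i$ of $H$ to a terminal $y_i'$ of $H'$. So
\[
\mu^2\lesssim f(y_i)^2+(f(y_i')-\mu)^2+L\cE_{C_i}(f).
\]
Summing over $i$ and using \eqref{eq:poincare} gives $k\mu^2\lesssim L\cE(f)$. By \eqref{eq:poincare} again, $\sum_{H\cup H'}f^2\lesssim ML\cE(f)$.

Every vertex of $C_i$ is joined to $Z_i$ by a path of length $O(L)$ inside $C_i$. Therefore
\[
\sum_{C_i}f^2\lesssim|B|\Bigl(L\cE_{C_i}(f)+\sum_{Z_i}f^2\Bigr).
\]
The stem contributes $O(L^2\cE(f))$. In total $\sum_Vf^2\lesssim|B|ML\cE(f)$, so $\trel\lesssim D\Lambda^4L^2\le t_1/\Lambda^2$. We conclude with the bound $|P^s(y,z)/\pi(z)-1|\le|V|\e^{-s/\trel}$.
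\end{proof}

The next lemma says that restarts cannot be used to aim at a given block.

\begin{lemma}\label{lem:return}
Fix $i$. From any vertex of $H\cup H'\cup\{x\}$, and under any restart rule, the probability of visiting a switch of $B_i$ within $T$ moves is $O(1/D)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:return}]
Let $\chi$ equal $0$ on the hubs and the stem, the distance from the terminal on each arm that starts at a terminal, and $L$ elsewhere. The function $f=(L-\chi)^2$ satisfies $Pf-f\le1/5$ everywhere, and $Pf-f=-(2L-1)/10$ at the terminals. So from any starting point, a walk without restarts makes an expected number $O(L+t_1/L)=O(D^2L)$ of visits to terminals before time $t_1$.

Let $\psi=\sum_{s<t_1}P^s\ind_{Z_i}$. Since $P$ is symmetric, the mean of $\psi$ over the terminals of either hub is at most
\[
\frac{|Z_i|}{kM}\,O(D^2L)=O(D^2L/k).
\]
The first terminal hit from $o$ is uniform among those of $H$. By the strong Markov property,
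\begin{equation}\label{eq:root}
\psi(o)\lesssim D^2L/k.
\end{equation}
The strong Markov property also shows that $\psi$ attains its maximum on $Z_i$. We have
\begin{equation}\label{eq:poisson}
\psi-P\psi=\ind_{Z_i}-P^{t_1}\ind_{Z_i},
\end{equation}
and hence $\cE(\psi)\le20M\max\psi$. By \eqref{eq:poincare}, $\max\psi\lesssim D^2L/k+\sqrt{M\max\psi}$. With \eqref{eq:large}, this gives
\begin{equation}\label{eq:max}
\max\psi\lesssim D^2L/k+M\lesssim L/D.
\end{equation}

We now modify $\psi$ so that restarts cannot increase it. On the stem, let $d$ be the skeleton distance from $x$ and put $\tilde\psi=\min\{\psi,\psi(o)d^2/L^2\}$. This equals $\psi$ at $o$. Elsewhere put $\tilde\psi=\psi$. Then $0\le\tilde\psi\le\psi$ and $\tilde\psi(x)=0$. Where $\tilde\psi=\psi$, we have $P\tilde\psi-\tilde\psi\le P\psi-\psi$. Where $\tilde\psi<\psi$, all neighbors lie in the stem, and $P\tilde\psi-\tilde\psi\le\psi(o)/L^2$. By \eqref{eq:poisson}, Lemma~\ref{lem:unif} and \eqref{eq:root}, we have everywhere
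\[
P\tilde\psi-\tilde\psi\le-\ind_{Z_i}+\eps,\qquad\text{where}\quad\eps=\frac{4M}{|V|}+\frac{\psi(o)}{L^2}\lesssim\frac{D^2}{kL}.
\]

Let $\chi_i=\chi\ind_{C_i}$, which equals $L$ on the switches of $B_i$. On the set $\{\chi_i<L\}$ we have $P\chi_i-\chi_i=\ind_{Z_i}/10$. So the non-negative function $\Psi=10\chi_i+\tilde\psi$ satisfies $P\Psi-\Psi\le\eps$ on this set, and a restart sends it to $0$. Thus $\Psi(X_s)-\eps s$, stopped at the first time $\tau$ when $\chi_i=L$, is a supermartingale under any restart rule. Initially $\chi_i=0$. By \eqref{eq:max},
\[
10L\,\PP(\tau\le T)\le\max\psi+\eps T\lesssim L/D.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Fix a deterministic restart rule. Say that a switch is \emph{read} when one of its four skeleton vertices is visited. Call a trajectory $(X_0,\dots,X_T)$ \emph{good} if it reads at most $r$ distinct switches of each block.

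We first show that the trajectory is good with probability $1-o(1)$, for every $\omega$. Suppose that the process has just read a new switch of $B_i$. It is on a wire, at distance at most $L+1$ from the terminal, and this wire meets no other switch. Until the process reaches the terminal, reaches $B_i$ or restarts, its position along the wire is a martingale if the wire leads to $B_i$. Counting a restart as a jump to position $0$ makes it a supermartingale. So, for either kind of wire, the process reaches $B_i$ first with probability at most $(L+1)/(2L+1)\le2/3$.

Otherwise, Lemma~\ref{lem:return} shows that, with probability at least $3/4$, it visits no further switch of $B_i$ by time $T$. Given the past, each new switch of $B_i$ is therefore the last one with probability at least $1/4$. By a union bound over the blocks, the trajectory fails to be good with probability at most $k(3/4)^r=o(1)$.

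Next, the transition probabilities out of a vertex depend on $\omega$ only if the vertex is one of the four vertices of some switch $e$, and then only through $\omega_e$. So the probability of a given trajectory in $G_\omega$ is a function of the states of the switches that it reads. In $G_\iota$, the switches of different blocks are independent. The joint law of any $r$ switches of one block is determined by the first $r$ moments of $\xi_\iota$. Hence every good trajectory has the same probability on $G_0$ as on $G_1$, and the two laws are within $o(1)$ in total variation.

By Lemma~\ref{lem:unif}, every $G_\omega$ has $\tunif\le D^2t$, so the test is correct on all of them if $C$ is large. By Lemmas~\ref{lem:priors} and~\ref{lem:separation}, its expected running time is at least $T/3$ on some $G_\omega$ with $d_p(t)\le a$. Finally,
\[
T\asymp\frac{nL}{D^4M}\gtrsim\frac{n\sqrt t}{D^5},
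\]
and $D\le(A\log n)^{O(1)}$.
\end{proof}

\begin{remark}
Proposition~\ref{prop:main} allows $A$ to grow with $n$. When $t=n^\alpha$ with $0<\alpha<2$, estimating the total variation mixing time from $x$ within a factor $n^{o(1)}$ still takes $n^{1-o(1)}\sqrt t$ steps. We have not tried to optimize the exponent $C$, and the exact logarithmic factors in \eqref{eq:main} remain open.
\end{remark}

\begin{remark}
For $1<p<2$ and $b<2$, one may use in Lemma~\ref{lem:moments} the choice of $\eps$ and $Q$ made for $p=1$. This gives $\|\xi_0-1\|_p<\delta$ together with $\|\xi_1-1\|_1>b'$, for any $b'\in(b,2)$. Running the second half of Lemma~\ref{lem:separation} with exponent $1$ shows that the same lower bound holds for distinguishing $d_p(t)\le a$ from $d_1(At)>b$. It therefore also applies to mixing in relative entropy, which is small in the first case when $a$ is small, and large in the second when $b$ is close to $2$.
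\end{remark}

\end{document}
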